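\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\DeclareMathOperator{\Cay}{Cay}

\title{Sparse diffusion maps determine the large-scale geometry\\ of groups and repetitive graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusion distance of Scott and Mjolsness compares two graphs by searching for a prolongation matrix, with orthonormal columns, which intertwines their Laplacians up to a rescaling of time. Without further constraints it depends only on eigenvalues. We study the sparse variant, in which every row and column has boundedly many nonzero entries, and show that it detects geometry. We prove that (a) two finitely generated groups whose Cayley graphs are joined by an exact sparse prolongation are quasi-isometric; more generally, a repetitive graph with such a prolongation into a graph $Y$, both of bounded degree, is quasi-isometric to a local limit of $Y$; (b) if both groups are torsion-free nilpotent, they are isomorphic and time is not rescaled; and (c) for every fixed sparsity, finite connected graphs of bounded degree and comparable size stay at a distance of the largest possible order if they locally approximate quasi-transitive graphs which are not quasi-isometric. Nothing is assumed about the positions or signs of the nonzero entries. For the early-time version of the distance, (c) fails as soon as the sparsity bound is allowed to tend to infinity.
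\end{abstract}

\section{Introduction}

Comparing two structures by the way heat spreads on them is a common device in pattern recognition, multiscale modelling and geometry. Scott and Mjolsness \cite{SM} measure the distance from a graph to a larger one by how nearly a \emph{prolongation} matrix $P$ can carry diffusion on the first to diffusion on the second, after time has been rescaled. They propose a theory of graph limits based on this distance, and ask what the limits look like and how graph sequences divide into equivalence classes. If $P$ is only required to have orthonormal columns, the answers can involve nothing but eigenvalues. However, they also define a variant in which $P$ must be sparse. Beyond triangle inequalities, they leave its study open.

In this work we show that sparsity makes the distance geometric. The constraint only counts nonzero entries. It does not ask that neighbouring vertices be sent to nearby places, and in general they are not. Nevertheless we obtain the following results.
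\begin{itemize}
\item An exact sparse prolongation between two Cayley graphs forces the groups to be quasi-isometric. This holds for all finitely generated groups, and follows from a theorem about repetitive graphs of bounded degree (Theorem~\ref{thm:main} and Corollary~\ref{cor:groups}).
\item If both groups are torsion-free nilpotent, they must be isomorphic and the time factor must equal 1. If both are free abelian, the graphs themselves are isomorphic (Theorem~\ref{thm:nil}).
\item These conclusions survive approximation. For finite connected approximations of bounded degree and comparable size $N$, and any fixed sparsity, they already follow from a distance of $o(\sqrt N)$ (Corollary~\ref{cor:finite}). A version for arbitrary sequences of connected bounded-degree graphs is given in Theorem~\ref{thm:finite}.
\end{itemize}
For finite graphs the invariant we find is the quasi-isometry class of a local limit. It is not a complete invariant, and the constants, which come from compactness, are not explicit.

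\subsection{Prior Work}

We sort earlier results by two features: what is assumed about the intertwining map, and how many operators it must intertwine.

\subsubsection{Isospectrality (no constraint, one operator)}
The distance of \cite{SM} extends that of Hammond et al.\ \cite{HGJ} to graphs of different sizes, and its dense form is spectral. Valette \cite{Val} asked whether one can hear the shape of a group. Dudko and Grigorchuk \cite{DG} found a continuum of pairwise non-quasi-isometric Cayley graphs with the same spectrum. Unitary equivalence up to a time factor does not even determine dimension: $L_{\Z^3}$ and $\frac32L_{\Z^2}$ both have Lebesgue spectrum of infinite multiplicity on $[0,12]$.

\subsubsection{Transplantation and Switching (sparse, one operator)}
The constructions of Sunada \cite{Sun}, in the form given by B\'erard \cite{Ber}, and of Godsil and McKay \cite{GM} produce sparse intertwiners between non-isomorphic objects. Hence sparsity cannot force isomorphism in general. Our results limit what any such construction can change.

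\subsubsection{Order Isomorphisms and Permutations (one entry per column, one operator)}
Arendt \cite{Are} showed that a sufficiently regular domain is determined by its heat semigroup up to order isomorphism, and Keller et al.\ \cite{KLSW} proved a counterpart for recurrent graphs. An order isomorphism is a weighted permutation, so it supplies a map on vertices from the outset. Morris et al.\ \cite{MMV} proved that isomorphisms between Cayley graphs of torsion-free nilpotent groups are affine. Theorem~\ref{thm:nil} recovers the group from any sparse prolongation.

\subsubsection{Rigidity of Roe Algebras (no constraint, all local operators)}
Baudier et al.\ \cite{BBFKVW}, extending work of \v Spakula and Willett \cite{SW}, showed that uniformly locally finite spaces with isomorphic uniform Roe algebras are coarsely equivalent. This is the closest conclusion to ours. There the unitary respects the algebra generated by \emph{all} operators of finite propagation, and the equivalence is read off from its large entries. We have only one operator, and large entries can be misleading (Section~\ref{sec:exact}).

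\subsection{Background}
\label{sec:background}

All graphs are simple, countable and of bounded degree. A set of vertices is a \emph{$D$-net} if every vertex lies within distance $D$ of it, and a \emph{net} if this holds for some $D$. A map $f$ between connected graphs is a \emph{quasi-isometry} if its image is a net and, for some $C$,
\[
C^{-1}d(x,x')-C\le d(f(x),f(x'))\le C\,d(x,x')+C .
\]

A connected graph $X$ is a \emph{local limit} of a sequence $(G_n)$ if there are vertices $o\in X$ and $o_n\in G_n$ such that, along a subsequence, for each $r$ the rooted $r$-ball at $o_n$ is eventually isomorphic to that at $o$. The local limits of a single graph are those of the constant sequence. A connected graph is \emph{repetitive} if, for each rooted ball occurring in it, the centres of the copies of that ball form a net. Examples include the graphs of Penrose tilings and all connected \emph{quasi-transitive} graphs, that is, those with finitely many vertex orbits. We use three standard facts.
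\begin{itemize}
\item Every local limit of a connected quasi-transitive graph is isomorphic to it.
\item Every nonempty graph has a repetitive local limit. If $X$ is repetitive and $X'$ is a local limit of $X$, then $X'$ is repetitive and $X$ is a local limit of $X'$. (This is Birkhoff's description of minimal sets.)
\item If $f:X\to Y$ is a quasi-isometry, every local limit of $X$ is quasi-isometric to a local limit of $Y$. (Root $Y$ at $f(o_n)$ and extract a pointwise limit of the maps.)
\end{itemize}
Spaces of rooted graphs and networks are due to Benjamini and Schramm \cite{BS} and Aldous and Lyons \cite{AL}; see Elek \cite{Elek} for their topological dynamics. Seeking a quasi-isometry in a compact space of limits is in the spirit of Gromov's dynamical criterion \cite{Gro}.

\subsection{Definitions}
\begin{itemize}
\item Graph Laplacian: $(L_Xu)(x)=\sum_{x'\sim x}(u(x)-u(x'))$. This is the negative of the convention in \cite{SM}. A function is \emph{harmonic} if $L_Xu=0$ and \emph{subharmonic} if $L_Xu\le0$. We write $\one$ for the constant function 1.
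\item Sparsity: a matrix is \emph{$k$-sparse} if each row and each column has at most $k$ nonzero entries. Such a matrix acts on all functions, with no summability condition.
\item Cayley graph: for a finite symmetric generating set $S\not\ni1$ of a group $\Gamma$, the graph $\Cay(\Gamma,S)$ joins $x$ to $xs$ for $s\in S$.
\item Approximation: finite graphs $G_n$ \emph{approximate} a quasi-transitive graph $X$ if, for each $r$, all but $o(|G_n|)$ of their rooted $r$-balls are isomorphic to rooted $r$-balls of $X$. Growing grids and tori approximate $\Z^d$.
\end{itemize}

\section{Sparse Diffusion Distance Definitions}

\subsection{Sparse Diffusion Distance}

For finite graphs with $|G|\le|H|$, the exponential and early-time distances of \cite{SM} are
\begin{align}
D_k(G,H)&=\sup_{t>0}\,\inf_{\alpha>0}\,\inf_P\,\bigl\|Pe^{-tL_G/\alpha}-e^{-t\alpha L_H}P\bigr\|_F, \label{eq:exp}\\
\tilde D_k(G,H)&=\inf_{\alpha>0}\,\inf_P\,\bigl\|\alpha^{-1}PL_G-\alpha L_HP\bigr\|_F. \label{eq:lin}
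\end{align}
Here $\|\cdot\|_F$ is the Frobenius norm, and $P$ ranges over real $k$-sparse matrices with $P^TP=I$. In \cite{SM} the sparsity bound is a fixed power of the ratio of the two sizes, which we read as $k=(|H|/|G|)^s$. For graphs of comparable size this is bounded, whatever the exponent $s>0$. For bounded degrees both distances are $O(|G|^{1/2})$, as one sees by taking $\alpha=1$ and any admissible $P$.

\subsection{Exact Sparse Prolongations}
\label{sec:exact}

Let $X$ and $Y$ be graphs, possibly infinite. A \emph{sparse prolongation} from $X$ to $Y$ with \emph{time factor} $c>0$ is a real $Y\times X$ matrix $P$ together with a real $X\times Y$ restriction matrix $R$. Both must have bounded entries and be $k$-sparse for some $k$, and
\begin{equation}
RP=I,\qquad PL_X=c\,L_YP,\qquad L_XR=c\,RL_Y. \label{eq:system}
\end{equation}
If $P$ is $k$-sparse, has orthonormal columns and satisfies the middle equation, then $R=P^T$ has the required properties. So this notion includes the case of zero error in \eqref{eq:lin}, with $c=\alpha^2$.

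Three examples show what can and cannot be expected.
\begin{enumerate}
\item Let $F_1$ and $F_2$ be the Shrikhande graph and $K_4\Box K_4$, which are cospectral. The box products $\Z\Box F_1$ and $\Z\Box F_2$ are non-isomorphic Cayley graphs whose Laplacians are conjugate by a 16-sparse orthogonal matrix.
\item Form a graph $V$ from $\Z^d$ by replacing each vertex $v$ with two non-adjacent twins. The difference $a_v$ of their indicator functions is an eigenvector of $L_V$ with eigenvalue $4d$. Let $P$ fix all functions which agree on twins and permute the $a_v$ by any permutation without fixed points. Then $P$ is orthogonal, 4-sparse and commutes with $L_V$. All its nonzero entries are $\pm\frac12$, and half of them ignore the geometry.
\item For any $X$, the map $Pu=u\otimes a_v/\sqrt2$ into $Y=X\Box V$ is 2-sparse and satisfies $P(L_X+4dI)=L_YP$. Thus sparsity and locality alone give no rigidity. A proof must use conservation of heat, $L\one=0$.
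\end{enumerate}

\section{Theoretical Properties of Sparse Prolongations}

\subsection{Quasi-Isometric Rigidity}

We begin with a quantitative maximum principle.

\begin{lemma}\label{lem:max}
Let $u$ be a bounded subharmonic function, with supremum $m$, on a connected graph of degree at most $\Delta$. Then
\[
m-u(x')\le\Delta^{d(x,x')}\,(m-u(x)).
\]
In particular $m$ is also the supremum of $u$ over any net, and $u$ is constant if it attains $m$.
\end{lemma}
\begin{proof}
The function $v=m-u$ is nonnegative and satisfies $\sum_{x'\sim x}v(x')\le\deg(x)\,v(x)$. Iterate along a path.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ be a repetitive graph and let $Y$ be any graph, not necessarily connected, both of bounded degree. If there is a sparse prolongation from $X$ to $Y$, then $X$ is quasi-isometric to a repetitive local limit of $Y$.
\end{theorem}

The proof occupies the rest of this subsection. We pass to limits in which distant parts of $P$ separate into blocks, each of which still intertwines the Laplacians. Two applications of the maximum principle single out one block, and this block yields the quasi-isometry.

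\subsubsection{Systems and Blocks}

Call a pair $(x,y)$ a \emph{link} if $P(y,x)\ne0$ or $R(x,y)\neq0$. Fix $\Delta\ge2$ bounding the degrees, the number of links at a vertex, and the absolute values of the entries.

A \emph{system} consists of two graphs $\sX$ and $\sY$, called its \emph{sides}, a set of links between them, and matrices $P,R$ which vanish off the links. It must obey the same bounds and satisfy \eqref{eq:system} with the same $c$. The sides may be disconnected, and an entry on a link may be zero. The \emph{total graph} consists of both sides together with the links. A \emph{rooted system} has a distinguished vertex and is restricted to the component of that vertex in the total graph. From now on the words ``component'' and ``distance'' refer to a single side, unless the total graph is mentioned.

Rooted systems $\omega_n$ converge to $\omega$ if there are isomorphisms from balls of radius $r_n\to\infty$ in the total graph of $\omega$ to the corresponding balls of $\omega_n$, preserving roots and sides, under which each matrix entry converges. With this convergence the isomorphism classes of rooted systems form a compact metrizable space. Indeed, degrees and entries are bounded, and each scalar equation in \eqref{eq:system} involves only a ball of bounded radius.

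Given a convergent sequence we fix such isomorphisms, and call the images $v_n$ of a vertex $v$ its \emph{approximants}. The systems rooted at $v_n$ converge to the limit rooted at $v$. Two vertices on the same side of the limit lie in one component if the distance between their approximants is bounded along a subsequence. Conversely, if they lie in one component, that distance is eventually constant.

Take the closure of the set of all rootings of the given system at vertices of $X$. It is invariant under moving the root along an edge of $\sX$. By compactness and Zorn's lemma it contains a minimal nonempty closed invariant set $\Omega$. Call a component $Z$ of $\sX$, in any system, \emph{admissible} if rooting at its vertices gives members of $\Omega$. Minimality has two consequences.
\begin{itemize}
\item The rootings at the vertices of any one admissible component are dense in $\Omega$.
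\item For each nonempty open $U\subset\Omega$ there is a $D\ge1$ such that, in every admissible component, the vertices whose rootings lie in $U$ form a $D$-net. To see this, note that the members of $\Omega$ having such a vertex within distance $D$ of the root form an open set. These sets increase with $D$ and cover $\Omega$.
\end{itemize}

A \emph{block} is a pair $(Z,W)$, where $Z$ is admissible and $W$ is a component of $\sY$ in the same rooted system. Then $Z$ is a local limit of $X$, and $W$ is a local limit of $Y$. The submatrices $P_{W,Z}$ and $R_{Z,W}$ satisfy the last two equations of \eqref{eq:system}, because a Laplacian does not mix components. Define the \emph{profile} and the \emph{weight} of the block by
\[
g_{Z,W}=P_{W,Z}\one \quad\text{on }W,\qquad\qquad e_{Z,W}=R_{Z,W}\,g_{Z,W}\quad\text{on }Z .
\]
Both are harmonic and bounded by $\Delta^4$. The equation $RP=I$ gives
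\begin{equation}
\sum_W e_{Z,W}(x)=1\qquad(x\in Z). \label{eq:sum}
\end{equation}
Only components $W$ linked to $x$ contribute, so at most $\Delta$ terms are nonzero.

Profiles and weights need not vary continuously, since a component can fall apart in a limit. The next lemma finds a set on which they do.

\begin{lemma}\label{lem:stable}
There are a nonempty, open and closed set $U\subset\Omega$ and a number $r$ with the following property. In every member of $U$, any two vertices which lie within two links of the root, and in one component, are at distance at most $r$.
\end{lemma}
\begin{proof}
For $\omega\in\Omega$ let $V(\omega)$ be the set of vertices reached from the root along at most two links. Let $N(\omega)$ be the number of components, on either side, which meet $V(\omega)$. Choose $\omega_0$ minimizing $N$, and let $r$ be the largest finite distance between vertices of $V(\omega_0)$.

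Let $U$ consist of those $\omega$ whose $(r+2)$-ball in the total graph is isomorphic to that of $\omega_0$, ignoring matrix entries. This set is open and closed. Any two vertices of $V(\omega_0)$ in one component correspond to vertices of $V(\omega)$ at distance at most $r$. If any further pair in $V(\omega)$ lay in one component, we would have $N(\omega)<N(\omega_0)$.
\end{proof}

Call a vertex \emph{stable} if the system rooted there lies in $U$. The stable vertices form a $D$-net in every admissible component. An \emph{anchor} of a block $(Z,W)$ is a vertex of $W$ linked to a stable vertex of $Z$.

Suppose that members of $U$ with roots $x_n$ converge to a system with root $x$, and let $y$ be linked to $x$. Let $(Z_n,W_n)$ and $(Z,W)$ be the blocks containing $(x_n,y_n)$ and $(x,y)$. Then
\begin{equation}
g_{Z_n,W_n}(y_n)\to g_{Z,W}(y),\qquad e_{Z_n,W_n}(x_n)\to e_{Z,W}(x). \label{eq:cont}
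\end{equation}
Indeed, both quantities are sums over vertices within two links of the root. By Lemma~\ref{lem:stable}, the partition of these vertices into components is eventually the same as in the limit.

\subsubsection{Selecting a Block}

\begin{lemma}\label{lem:weight}
The weight of every block is a constant function.
\end{lemma}
\begin{proof}
For $\omega\in\Omega$ with root $x\in Z$, put $\Phi(\omega)=\sum_We_{Z,W}(x)^2$. This function is bounded, and it is continuous on the compact set $U$ by the argument for \eqref{eq:cont}. Let $m$ be its maximum on $U$. Regarded as a function of the root on an admissible component $Z$, it satisfies
\begin{equation}
-L_Z\Phi(x)=\sum_W\sum_{x'\sim x}\bigl(e_{Z,W}(x)-e_{Z,W}(x')\bigr)^2\ge0, \label{eq:sub}
\end{equation}
because each weight is harmonic. The stable vertices form a net, so Lemma~\ref{lem:max} gives $\Phi\le m$ on all of $\Omega$.

On a component where $m$ is attained, $\Phi$ is therefore constant. The rootings of that component are dense in the open set $U$, so $\Phi=m$ throughout $U$. Every admissible component contains a stable vertex. Hence $\Phi$ attains its supremum, and is constant, on each of them. All terms in \eqref{eq:sub} must then vanish.
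\end{proof}

Call a block \emph{heavy} if its weight is at least $1/\Delta$. Heavy blocks exist by \eqref{eq:sum}. In a heavy block $(Z,W)$, every vertex of $Z$ is linked to $W$.

\begin{lemma}\label{lem:null}
A block without anchors has profile zero.
\end{lemma}
\begin{proof}
Write $Q=P_{W,Z}$. Let $T=I-L_Z/(2\Delta)$ be the transition matrix of a lazy random walk, and let $\Pi$ be multiplication by the indicator of the non-stable vertices. From any start, the walk visits a stable vertex during the next $D$ steps with probability at least $(2\Delta)^{-D}$. Thus
\begin{equation}
\|(T\Pi)^D\|_{\infty\to\infty}\le1-(2\Delta)^{-D}. \label{eq:kill}
\end{equation}
By hypothesis $Q=Q\Pi$. Since $QT^j=(I-cL_W/(2\Delta))^jQ$, also $QT^j=QT^j\Pi$ for all $j$. By induction $QT^j=Q(T\Pi)^j$. Therefore $Q\one=QT^j\one=Q(T\Pi)^j\one\to0$.
\end{proof}

We now describe how a block splits when we move along $W$. Let $(Z,W)$ be a block and let $y_n\in W$. Pass to a subsequence along which the system rooted at $y_n$ converges, to a limit with root $y$ in a component $W'$. By a diagonal argument we may assume that the approximants of each vertex on the $\sX$ side of the limit eventually lie in $Z$, or eventually lie outside $Z$. Which case occurs depends only on the component of the vertex. We call the components of the first kind \emph{sheets}. Every sheet is admissible, since $\Omega$ is closed. Summing over the links at the root gives
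\begin{equation}
\lim_n g_{Z,W}(y_n)=\sum_{\text{sheets }Z'}g_{Z',W'}(y). \label{eq:split}
\end{equation}
Call a sheet $Z'$ \emph{anchored} if $(Z',W')$ has an anchor. By Lemma~\ref{lem:null} only anchored sheets contribute to \eqref{eq:split}. Since $U$ is open, the approximants of an anchor of $(Z',W')$ are eventually anchors of $(Z,W)$, and they lie at bounded distance from $y_n$.

\begin{lemma}\label{lem:profile}
There is a heavy block whose profile is a constant $\gamma\ne0$, and the profile of every heavy block is bounded in absolute value by $|\gamma|$.
\end{lemma}
\begin{proof}
Let $(Z,W)$ be heavy, with profile $g$. Then $g\ne0$. Choose $y_n\in W$ with $|g(y_n)|\to\sup|g|$. By \eqref{eq:split} some sheet is anchored, so along a subsequence the $y_n$ stay within bounded distance of anchors. Lemma~\ref{lem:max}, applied to the subharmonic function $|g|$, shows that $\sup|g|$ equals the supremum of $|g|$ over the anchors.

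Let $M>0$ be the supremum of $|g_{Z,W}(y)|$ over all heavy blocks and all their anchors $y$. We have just shown that $M$ bounds every heavy profile. Take a sequence approaching this supremum, and root each system at a stable vertex linked to the chosen anchor. By compactness of $U$ and \eqref{eq:cont}, a limit is a heavy block with an anchor at which $M$ is attained. Its profile is constant by Lemma~\ref{lem:max}.
\end{proof}

\subsubsection{The Quasi-Isometry}

\begin{lemma}\label{lem:qi}
Let $(Z,W)$ be the block given by Lemma~\ref{lem:profile}.
\begin{enumerate}
\item[(i)] Its anchors form a net in $W$.
\item[(ii)] Let $x_n,x_n'\in Z$ be stable and linked to $y_n,y_n'\in W$ respectively. Then $d(x_n,x_n')$ is bounded if and only if $d(y_n,y_n')$ is bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that \emph{every limit along a sequence in $W$ has exactly one anchored sheet}. Let $Z'$ be an anchored sheet, with a stable vertex $\bar x$ linked to $\bar y\in W'$. Apply \eqref{eq:cont} to the systems rooted at the approximants of $\bar x$. It shows that $(Z',W')$ is heavy and that $g_{Z',W'}(\bar y)=\gamma$. By Lemmas~\ref{lem:profile} and~\ref{lem:max}, $g_{Z',W'}$ is identically $\gamma$. Equation \eqref{eq:split} now reads
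\[
\gamma=\gamma\cdot\#\{\text{anchored sheets}\},
\]
which proves the claim.

If (i) failed, a sequence whose distance from the anchors tends to infinity would have a limit with no anchored sheet.

Suppose that $d(y_n,y_n')$ is bounded while $d(x_n,x_n')\to\infty$ along a subsequence. Take a limit rooted at $y_n$. Along a further subsequence, $x_n$, $x_n'$ and $y_n'$ are approximants of fixed vertices $x$, $x'$ and $y'$, with $y'\in W'$. Since $U$ is closed, $x$ and $x'$ are stable. They lie in different sheets, both anchored, which contradicts the claim.

Finally, suppose that $d(x_n,x_n')$ is bounded while $d(y_n,y_n')\to\infty$ along a subsequence. Take a limit rooted at $x_n$ in which $x_n'$ and $y_n$ are approximants of fixed vertices $x'$ and $y$. Let $(Z',W')$ be the block containing the root and $y$, so that $x'\in Z'$. By \eqref{eq:cont} this block is heavy, so $x'$ is linked to some $y''\in W'$. The approximants $y_n''$ lie in $W$, stay at bounded distance from $y_n$, and are linked to $x_n'$. As $x_n'$ is stable, Lemma~\ref{lem:stable} gives $d(y_n'',y_n')\le r$. So $d(y_n,y_n')$ is bounded, a contradiction.
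\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the block of Lemma~\ref{lem:qi}, the stable vertices form a net in $Z$ and the anchors form a net in $W$. Every point of either net is linked to a point of the other. By (ii), a bound on distance in one net gives a uniform bound on distance in the other. Any two points of a net are joined by a chain of net points with bounded steps, whose number of steps is at most linear in their distance. The bounds are therefore linear in both directions. Hence the map
\begin{equation}
h:W\to Z,\qquad h(y)=\text{a stable vertex of $Z$ linked to an anchor nearest to }y, \label{eq:h}
\end{equation}
is a quasi-isometry.

It remains to return from $Z$ to $X$, using the facts in Section~\ref{sec:background}. Let $W_1$ be a repetitive local limit of $W$. It is quasi-isometric to a local limit $Z_1$ of $Z$, and $Z_1$ is a local limit of $X$. Since $X$ is repetitive, it is in turn a local limit of $Z_1$. So $X$ is quasi-isometric to a local limit of $W_1$, which is a repetitive local limit of $Y$.
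\end{proof}

\begin{corollary}\label{cor:groups}
Connected quasi-transitive graphs joined by a sparse prolongation are quasi-isometric. In particular, if the Laplacians of Cayley graphs of two finitely generated groups are conjugate by a $k$-sparse orthogonal matrix, up to a positive factor, then the groups are quasi-isometric.
\end{corollary}
\begin{proof}
Such a graph is repetitive and is its own only local limit.
\end{proof}

A sparse prolongation between Cayley graphs thus preserves hyperbolicity, the number of ends, finite presentability, asymptotic dimension and every other quasi-isometry invariant.

\subsection{Algebraic Rigidity for Nilpotent Groups}

For lattices and their nilpotent analogues, the block found above has an exact algebraic form. Let $\Gamma$ be a finitely generated torsion-free nilpotent group, and let $J\subset\R\Gamma$ be its augmentation ideal. We use the following known facts.
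\begin{itemize}
\item $\Gamma$ has polynomial growth, and has a total order invariant under multiplication on both sides.
\item $\bigcap_mJ^m=0$ (Jennings \cite{Jen}). So $\R\Gamma$ embeds in the inverse limit $\hat A$ of the finite-dimensional algebras $A_m=\R\Gamma/J^m$. Our use of $\hat A$ follows Quillen \cite{Qui}.
\item A harmonic function of at most linear growth on a Cayley graph of $\Gamma$ is a homomorphism to $\R$ plus a constant (Alexopoulos \cite{Ale}; see also \cite{MPTY}).
\end{itemize}
Since $J$ is nilpotent in $A_m$, an element $a\in1+J$ is invertible there, and $a^n$ is a polynomial in $n\in\Z$. Moreover, a bounded subset of $1+J$ in $A_m$ has a bounded set of inverses.

\begin{theorem}\label{thm:nil}
Let $\Gamma$ and $\Lambda$ be nontrivial finitely generated torsion-free nilpotent groups. Suppose there is a sparse prolongation with time factor $c$ from $\Cay(\Gamma,S)$ to $\Cay(\Lambda,S')$, or to a disjoint union of copies of the latter. Then $c=1$ and $\Gamma\cong\Lambda$. If the groups are abelian, the isomorphism can be chosen to carry $S$ to $S'$.
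\end{theorem}
\begin{proof}
Take the block of Lemma~\ref{lem:qi}, and identify $Z$ with $\Cay(\Gamma,S)$ and $W$ with $\Cay(\Lambda,S')$. Let $h$ be as in \eqref{eq:h}. Put
\[
Q=\gamma^{-1}P_{W,Z},\qquad Q'=\gamma\,e_{Z,W}^{-1}\,R_{Z,W},
\]
so that $Q\one=\one$ and $Q'\one=\one$. On finitely supported functions, viewed as elements of $\R\Gamma$, the Laplacian is right multiplication by $\ell_S=\sum_{s\in S}(1-s)\in J$.

\emph{Step 1: row $y$ of $Q$, and row $y$ of $Q'^T$, are supported within a uniformly bounded distance of $h(y)$.}
Let $K$ be either matrix. It is supported on links and satisfies $KL_Z=cL_WK$. Suppose that $K(y_n,x_n)\ne0$ with $d(x_n,h(y_n))\to\infty$.

Along a subsequence, the boundedly many nonzero entries of row $y_n$ divide into those at bounded distance from $x_n$ and those whose distance tends to infinity. Keep the former, translate by $x_n^{-1}$, and normalize. A further subsequence converges to a nonzero $w\in\R\Gamma$, while the translated sets of stable vertices converge to a $D$-net $N$.

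Fix $j$. By Lemma~\ref{lem:qi}(ii), any stable vertex linked to the $j$-ball at $y_n$ stays at bounded distance from $h(y_n)$. Hence row $y_n$ of $KL_Z^j=c^jL_W^jK$ eventually vanishes at all stable vertices within any fixed distance of $x_n$. It follows that $L_Z^jw$ vanishes on $N$ for every $j$.

Define $T$ and $\Pi$ as in Lemma~\ref{lem:null}, using the net $N$. Then $T^jw=(T\Pi)^jw$, whose entries decay exponentially by \eqref{eq:kill}. Balls in $\Gamma$ grow polynomially, and so do the norms of their elements in $A_m$. Hence $w(1-\ell_S/(2\Delta))^j\to0$ in $A_m$. This expression is a polynomial in $j$, so it vanishes identically. Thus $w\in J^m$ for all $m$, which contradicts $w\ne0$.

\emph{Step 2: the rows of $Q$ define a homomorphism into $\hat A$.}
Write row $y$ as $\nu_y=\sum_xQ(y,x)\,x\in1+J$, and put $b_s(y)=\nu_y^{-1}\nu_{ys}$ for $s\in S'$. By Step 1, the elements $h(y)^{-1}\nu_y$ are bounded in each $A_m$. So are the $b_s(y)$, because $h(y)^{-1}h(ys)$ takes finitely many values. The intertwining equation reads
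\begin{equation}
\nu_y\ell_S=c\sum_{s\in S'}(\nu_y-\nu_{ys}), \label{eq:row}
\end{equation}
and so $\sum_sb_s(y)$ does not depend on $y$.

We show by induction on $m$ that each $b_s(y)$ is independent of $y$ in $A_m$. The case $m=1$ is trivial. Assume the claim for $m$, and fix $g\in\Lambda$. Then $\nu_{gy}\nu_y^{-1}$ is independent of $y$ in $A_m$. Multiplication by $1+J$ on either side fixes $J^m/J^{m+1}$ pointwise. So in $A_{m+1}$ we may write $\nu_{gy}=a\nu_y+u(y)$, with $a\in1+J$ fixed and $u(y)\in J^m/J^{m+1}$. This gives
\[
b_s(gy)-b_s(y)=u(ys)-u(y).
\]
The left side is bounded and sums to zero over $s$. Hence $u$ is Lipschitz and harmonic, and the right side is a constant $\chi(s)$. Then $b_s(g^ny)=b_s(y)+n\chi(s)$, and boundedness forces $\chi(s)=0$. This completes the induction.

Consequently $\phi(g)=\nu_{gy}\nu_y^{-1}\in\hat A$ does not depend on $y$, and $\phi$ is a homomorphism. The elements $h(g)^{-1}\phi(g)=h(g)^{-1}\nu_g\nu_1^{-1}$ are bounded in each $A_m$.

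\emph{Step 3: $\phi$ takes values in $\Gamma$.}
The rule $x\mapsto x\otimes x$ on $\Gamma$ induces algebra homomorphisms $\delta:A_{2m}\to A_m\otimes A_m$. Call $a\in\hat A$ \emph{group-like} if it has augmentation 1 and $\delta(a)=a\otimes a$ for every $m$. Products of group-like elements are group-like. Distinct group-like elements are linearly independent, being distinct characters of the dual algebra $\bigcup_mA_m^*$.

Fix $g$, put $a=\phi(g)$, and write $a^n=h(g^n)\beta_n$. In $A_m\otimes A_m$ we have
\[
(a\otimes a)^{-n}\,\delta(a)^n=(\beta_n\otimes\beta_n)^{-1}\,\delta(\beta_n).
\]
The left side is a polynomial in $n$, and the right side is bounded. So both are constant, and comparing $n=0$ with $n=1$ shows that $a$ is group-like.

Linear independence, applied to $\nu_g=a\nu_1$, now shows that $ax\in\Gamma$ for each $x$ in the support of $\nu_1$. Therefore $\phi:\Lambda\to\Gamma$ is a homomorphism. By Step 1 it lies at bounded distance from $h$.

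\emph{Step 4: conclusion.}
Steps 2 and 3 apply equally to $Q'$, with the two groups exchanged. They give a homomorphism $\psi:\Gamma\to\Lambda$ at bounded distance from a quasi-inverse of $h$. So for $x\in\Gamma$, the sequence $x^{-n}\,\phi(\psi(x))^n$ takes finitely many values. It is polynomial in each $A_m$, hence constant, and so $\phi(\psi(x))=x$. Likewise $\psi\circ\phi$ is the identity, and $\phi$ is an isomorphism.

Equation \eqref{eq:row} at $y=1$ becomes
\[
\nu_1\,\ell_S=c\,\ell_{\phi(S')}\,\nu_1 .
\]
In a two-sided invariant order, the largest terms of $\ell_S$ and of $\ell_{\phi(S')}$ both have coefficient $-1$. Comparing the largest terms of the two sides gives $c=1$. If $\Gamma$ is abelian, we cancel $\nu_1$ in the integral domain $\R\Gamma$ and obtain $S=\phi(S')$.
\end{proof}

\subsection{Theory Summary}

Table~\ref{tab:summary} collects the consequences of an exact sparse prolongation. Graph limits involve finite graphs and errors which are small but not zero, and we turn to these next.

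\begin{table}[h]
\centering
\begin{tabular}{|p{.36\textwidth}|p{.39\textwidth}|l|}
\hline
Graphs & Conclusion & Treatment\\
\hline\hline
$X$ repetitive, $Y$ arbitrary & $X$ is quasi-isometric to a repetitive local limit of $Y$ & Theorem~\ref{thm:main}\\
\hline
Both connected and quasi-transitive & The graphs are quasi-isometric & Corollary~\ref{cor:groups}\\
\hline
Cayley graphs of nontrivial torsion-free nilpotent groups & The groups are isomorphic and $c=1$ & Theorem~\ref{thm:nil}\\
\hline
Cayley graphs of nontrivial free abelian groups & The graphs are isomorphic and $c=1$ & Theorem~\ref{thm:nil}\\
\hline
\end{tabular}
\caption{Consequences of a sparse prolongation from $X$ to $Y$, for graphs of bounded degree.}
\label{tab:summary}
\end{table}

\section{Graph Limits}

\subsection{Sequences of Finite Graphs}

In \cite{SM} two Cauchy sequences define the same limit if the distance between their $n$th members tends to zero. We show what this implies at bounded sparsity; the Cauchy property itself is not needed.

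Throughout this subsection $G_n$ and $H_n$ are finite connected graphs of degree at most $\Delta$, with $|G_n|\le|H_n|$ and $|G_n|\to\infty$. We fix $k$ and let $d_n$ denote either $D_k(G_n,H_n)$ or $\tilde D_k(G_n,H_n)$. Call a rooted local limit $(X,o)$ of $(G_n)$ \emph{frequent} if, for each $r$, the fraction of vertices of $G_n$ whose $r$-ball is isomorphic to that at $o$ has positive upper limit.

\begin{theorem}\label{thm:finite}
Let $X$ be a repetitive local limit of $(G_n)$. Suppose that either (a) $d_n\to0$, or (b) $X$ is frequent and $d_n=o(|G_n|^{1/2})$. Then $X$ is quasi-isometric to a repetitive local limit of $(H_n)$.
\end{theorem}
\begin{proof}
Let $E_n$ be the matrix inside the norm in \eqref{eq:lin}, or in \eqref{eq:exp} at $t=1$, with $\alpha_n$ and $P_n$ chosen so that $\|E_n\|_F\le d_n+1/n$. Write $\delta_x$ for the indicator of $x$. Along a subsequence we can choose roots $o_n$ such that $(G_n,o_n)$ converges to $X$ and, for each $r$,
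\begin{equation}
\sum_{d(x,o_n)\le r}\|E_n\delta_x\|^2\to0. \label{eq:local}
\end{equation}
In case (a) this is immediate. In case (b), the average of the sum over all roots is $O(\|E_n\|_F^2/|G_n|)=o(1)$ for fixed $r$. For infinitely many $n$, a fixed positive fraction of the roots have the correct $r$-ball. So some of them make the sum less than $1/r$, and we diagonalize over $r$.

Next we bound $\alpha_n$. Let $\xi$ be a unit vector with at most $k$ nonzero entries, on a connected graph with more than $k$ vertices. It has an entry of size at least $k^{-1/2}$, and a zero entry within $k$ steps of that one. By the Cauchy--Schwarz inequality,
\[
k^{-2}\le\langle\xi,L\xi\rangle\le2\Delta .
\]
This applies to $\eta_n=\delta_{o_n}$ and to $\xi_n=P_n\eta_n$. By \eqref{eq:local}, $\langle\xi_n,E_n\eta_n\rangle\to0$. For the two distances this quantity is, respectively,
\begin{gather*}
\alpha_n^{-1}\langle\eta_n,L_{G_n}\eta_n\rangle-\alpha_n\langle\xi_n,L_{H_n}\xi_n\rangle,\\
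\langle\xi_n,(I-e^{-\alpha_nL_{H_n}})\xi_n\rangle-\langle\eta_n,(I-e^{-L_{G_n}/\alpha_n})\eta_n\rangle .
\end{gather*}
Suppose $\alpha_n$ tended to $0$ or $\infty$ along a subsequence. Then in either expression one term would tend to zero and the other would stay away from zero. For the second expression we use $1-e^{-\beta\lambda}\ge\lambda(1-e^{-2\Delta})/(2\Delta)$, valid for $\beta\ge1$ and $0\le\lambda\le2\Delta$. So we may assume that $\alpha_n\to\alpha\in(0,\infty)$.

Link $G_n$ to $H_n$ along the nonzero entries of $P_n$. Take a limit of the total graphs rooted at $o_n$, together with their entries. The root lies in a copy of $X$. Let $\sY$ be the other side of the limit, and let $P$ be the limiting matrix restricted to the columns in $X$. Then $P$ is $k$-sparse and $P^TP=I$.

In the early-time case, \eqref{eq:local} gives $PL_X=\alpha^2L_\sY P$. In the exponential case the power series converge uniformly, so \eqref{eq:local} gives $Pe^{-L_X/\alpha}=e^{-\alpha L_\sY}P$. Approximating the logarithm by polynomials yields the same equation as before. Theorem~\ref{thm:main} now applies with $R=P^T$, and every local limit of $\sY$ is a local limit of $(H_n)$.
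\end{proof}

\begin{corollary}\label{cor:finite}
Suppose that $G_n$ and $H_n$ approximate infinite connected quasi-transitive graphs $X$ and $Y$, and that $|H_n|=O(|G_n|)$. Then for every fixed $k$,
\[
\liminf_{n\to\infty}\;d_n/|G_n|^{1/2}>0
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $X$ and $Y$ are not quasi-isometric.
\item[(ii)] $X$ and $Y$ are Cayley graphs of non-isomorphic torsion-free nilpotent groups, or are non-isomorphic Cayley graphs of free abelian groups.
\item[(iii)] $X$ and $Y$ are Cayley graphs of torsion-free nilpotent groups, and $\alpha$ in \eqref{eq:exp} or \eqref{eq:lin} is restricted to stay a fixed distance away from 1.
\end{enumerate}
\end{corollary}
\begin{proof}
Otherwise $d_n=o(|G_n|^{1/2})$ along a subsequence, and we repeat the previous proof. For fixed $r$, only $o(|G_n|)$ vertices of $G_n$ or $H_n$ have an $r$-ball which does not occur in $X$ or $Y$ respectively. The total graphs have bounded degree, so only $o(|G_n|)$ roots lie within $r$ steps of such a vertex in the total graph. We choose the roots $o_n$ to avoid these as well.

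The limit is then a sparse prolongation from $X$ to a disjoint union of copies of $Y$, with time factor $\lim\alpha_n^2$. This contradicts Theorem~\ref{thm:main} in case (i), and Theorem~\ref{thm:nil} in cases (ii) and (iii).
\end{proof}

\subsection{Necessity of the Hypotheses}

Repetitivity cannot be dropped from Theorem~\ref{thm:main}. The map $P\delta_i=(\delta_i+\delta_{-1-i})/\sqrt2$ is a sparse prolongation from the half-line to $\Z$, and these graphs are not quasi-isometric. Passing to a local limit of $Y$ is also necessary. If $Y$ consists of two copies of $\Z$ joined by one edge at their origins, then copying a function to both lines, with a factor $1/\sqrt2$, is a sparse prolongation from $\Z$ to a graph with four ends.

Finally, the bound on $k$ in Corollary~\ref{cor:finite} cannot be relaxed at all for the early-time distance.

\begin{proposition}\label{prop:sharp}
Let $G_n$ be the $n\times n\times n$ grid. There is an integer $C$ such that, if $H_n$ is the path on $Cn^3$ vertices, then $\tilde D_{k_n}(G_n,H_n)=o(|G_n|^{1/2})$ for every sequence $k_n\to\infty$.
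\end{proposition}
\begin{proof}
Take $\alpha^2=3$. The limiting eigenvalue distribution of paths is the arcsine law on $[0,4]$, whose density is bounded below and lies in $L^{3/2}$. That of cubic grids is its threefold convolution, whose density on $[0,12]$ is bounded above by Young's inequality.

So there is a $C$ with the following property. Divide $[0,12]$ into equal intervals of length $\varepsilon$. For all large $m$, each interval contains at least as many eigenvalues of $3L_{H_m}$ as of $L_{G_m}$. Matching orthonormal eigenvectors within each interval gives an isometry $P_m$ with $\|P_mL_{G_m}-3L_{H_m}P_m\|_F\le\varepsilon m^{3/2}$.

Cut $G_n$ into $\lfloor n/m\rfloor^3$ copies of $G_m$, and $H_n$ into the same number of copies of $H_m$, isolating all remaining vertices. This deletes $O(n^3/m+mn^2)$ edges. Use $P_m$ on each copy, and map the remaining vertices injectively. The resulting isometry is $Cm^3$-sparse. Its error divided by $n^{3/2}$ has upper limit $O(\varepsilon+m^{-1/2})$ as $n\to\infty$, and this can be made arbitrarily small.
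\end{proof}

\section{Applications and Future Work}

\subsection{Graph Lineages}
Consider growing cubic boxes in Cayley graphs of free abelian groups, that is, meshes defined by a fixed stencil. Take two such sequences of comparable size, and fix $k$. Then $\tilde D_k=o(|G_n|^{1/2})$ if and only if the two stencils give isomorphic Cayley graphs. One direction is Corollary~\ref{cor:finite}. For the other, identify the two Cayley graphs, which by Theorem~\ref{thm:nil} can be done by a lattice automorphism. Tile both meshes, apart from a negligible set, by translates of one large box, and match the tiles by a 1-sparse map. At this scale of error, the question of equivalence classes raised in \cite{SM} therefore has a complete answer for such meshes.

\subsection{Algebraic Multigrid}
The time factor was introduced so that a $2n\times2n$ grid could be treated as a refinement of an $n\times n$ grid. By Corollary~\ref{cor:finite}(iii), any fixed $\alpha\ne1$ leaves an error of order $n$ at bounded sparsity. With $\alpha=1$, unfolding the small grid by two reflections gives a 4-sparse prolongation with no error. So the sparse objective prefers unfolding to interpolation. This does not conflict with the success of interpolation on smooth modes, since the objective also charges for high-frequency error.

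\subsection{Sharper Forms of Rigidity}
We leave three questions open. Can the quasi-isometry in Corollary~\ref{cor:groups} always be chosen to preserve distances up to an additive constant? Can sparsity be replaced by a bound on the $\ell^1$ norms of rows and columns? How does the lower bound in Corollary~\ref{cor:finite} depend on $k$?

\section{Conclusion}
We have shown that a bound on the number of nonzero entries in each row and column turns diffusion distance from a spectral comparison into a geometric one. An exact sparse prolongation between Cayley graphs determines the group up to quasi-isometry, and up to isomorphism when both groups are torsion-free nilpotent. For sequences of connected bounded-degree graphs whose distance tends to zero at a fixed sparsity, every repetitive local limit of the smaller sequence reappears, up to quasi-isometry, as a local limit of the larger.

\begin{thebibliography}{99}
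\small
\bibitem{AL} Aldous, D., Lyons, R.: Processes on unimodular random networks. Electron. J. Probab. 12, 1454--1508 (2007)
\bibitem{Ale} Alexopoulos, G.K.: Random walks on discrete groups of polynomial volume growth. Ann. Probab. 30, 723--801 (2002)
\bibitem{Are} Arendt, W.: Does diffusion determine the body? J. Reine Angew. Math. 550, 97--123 (2002)
\bibitem{BBFKVW} Baudier, F., Braga, B.M., Farah, I., Khukhro, A., Vignati, A., Willett, R.: Uniform Roe algebras of uniformly locally finite metric spaces are rigid. Invent. Math. 230, 1071--1100 (2022)
\bibitem{BS} Benjamini, I., Schramm, O.: Recurrence of distributional limits of finite planar graphs. Electron. J. Probab. 6, no.~23 (2001)
\bibitem{Ber} B\'erard, P.: Transplantation et isospectralit\'e I. Math. Ann. 292, 547--559 (1992)
\bibitem{DG} Dudko, A., Grigorchuk, R.: On the question ``Can one hear the shape of a group?'' and a Hulanicki type theorem for graphs. Israel J. Math. 237, 53--74 (2020)
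\bibitem{Elek} Elek, G.: Qualitative graph limit theory. Cantor dynamical systems and constant-time distributed algorithms. arXiv:1812.07511 (2018)
\bibitem{GM} Godsil, C.D., McKay, B.D.: Constructing cospectral graphs. Aequationes Math. 25, 257--268 (1982)
\bibitem{Gro} Gromov, M.: Asymptotic invariants of infinite groups. London Math. Soc. Lecture Note Ser. 182, Cambridge University Press (1993)
\bibitem{HGJ} Hammond, D.K., Gur, Y., Johnson, C.R.: Graph diffusion distance: a difference measure for weighted graphs based on the graph Laplacian exponential kernel. IEEE GlobalSIP, 419--422 (2013)
\bibitem{Jen} Jennings, S.A.: The group ring of a class of infinite nilpotent groups. Canad. J. Math. 7, 169--187 (1955)
\bibitem{KLSW} Keller, M., Lenz, D., Schmidt, M., Wirth, M.: Diffusion determines the recurrent graph. Adv. Math. 269, 364--398 (2015)
\bibitem{MPTY} Meyerovitch, T., Perl, I., Tointon, M., Yadin, A.: Polynomials and harmonic functions on discrete groups. Trans. Amer. Math. Soc. 369, 2205--2229 (2017)
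\bibitem{MMV} Morris, D.W., Morris, J., Verret, G.: Isomorphisms of Cayley graphs on nilpotent groups. arXiv:1603.01883 (2016)
\bibitem{Qui} Quillen, D.: Rational homotopy theory, Appendix A. Ann. of Math. 90, 205--295 (1969)
\bibitem{SM} Scott, C.B., Mjolsness, E.: Novel diffusion-derived distance measures for graphs. arXiv:1909.04203 (2019)
\bibitem{SW} \v Spakula, J., Willett, R.: On rigidity of Roe algebras. Adv. Math. 249, 289--310 (2013)
\bibitem{Sun} Sunada, T.: Riemannian coverings and isospectral manifolds. Ann. of Math. 121, 169--186 (1985)
\bibitem{Val} Valette, A.: Can one hear the shape of a group? Rend. Sem. Mat. Fis. Milano 64, 31--44 (1994)
\end{thebibliography}

\end{document}
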